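# Cluster Analysis, Explained Variance, and the Uniform Prior on Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casella, Moreno and Girón (2014) found that clustering with intrinsic Bayes factors and a uniform prior on partitions selects as many clusters as it is allowed to. We ask what the procedure finds when the number of clusters is not restricted. For every population with a density, finite entropy and a finite fourth moment, it finds about $n/\log n$ clusters. These clusters explain, in the limit, *exactly one half* of the variance if the population is normal, and *all* of the variance if it is not. For finite normal mixtures we also show that the mean cluster size is $L+D+o(1)$, where $Le^L=n$ and $D$ is the Kullback-Leibler divergence of the population from normality. A population that really has clusters is therefore given fewer of them than pure noise. The constant one half comes from the scale of the intrinsic prior, and rescaling that prior replaces it by any chosen number between zero and one.

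**Keywords:** Bayesian model selection, Intrinsic priors, Negentropy, Product partition models, Random set partitions

## 1 Introduction

Let $\mathbf y=(y_1,\dots,y_n)$ be independent observations from a distribution $F$ on the real line. A partition of the sample into $p$ clusters defines a one-way normal linear model, with one mean for each cluster and a common variance. Clustering can then be treated as a choice among these models. The objective procedure of Casella et al. (2014) scores each partition by its Bayes factor for intrinsic priors. The score depends only on $n$, on $p$, and on the fraction of the variance that the partition explains.

The simplest prior gives all partitions the same probability. Casella et al. study it under a fixed bound $p\le T$, and their Theorem 3 states that for a normal sample the posterior concentrates on $p=T$. The procedure is thus inconsistent, but the limit is dictated by the bound, and their stochastic search uses no such bound. Without it, how many clusters are found, how much of the variance do they explain, and do the answers depend on the population at all?

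### 1.1 Background

The uniform prior has been used as an expression of ignorance in applications such as van Nimwegen et al. (2002). Its behavior before data are observed is classical: a uniform random partition has about $n/\log n$ blocks (Harper 1967), and it can be generated by an urn scheme (Stam 1983). This does not settle the posterior question, since both the prior probabilities of the values of $p$ and the Bayes factors vary by factors as large as $e^{cn\log n}$.

Most rigorous work on posterior partitions concerns Dirichlet process mixtures and their relatives. Miller and Harrison (2014) prove inconsistency for the number of clusters, and Ascolani et al. (2023) give conditions under which a hyperprior restores consistency. Rajkowski (2019) studies the modal partition. Ascolani (2026) shows that, for a well-specified finite mixture and a large enough concentration parameter, the posterior number of clusters has the logarithmic order that it has under the prior.

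For priors that are uniform given the number of clusters, Mozeika and Coolen (2018) develop a mean-field theory of the modal partition. They note that it breaks down when more clusters are fitted than are present. The closest result to ours is the theorem of Casella et al. quoted above. We know of no earlier limit theorem for the posterior under the unrestricted uniform prior.

### 1.2 An Example

Compare a sample from $N(0,1)$ with a sample from $\frac12N(-5,1)+\frac12N(5,1)$. The true partitions have one and two clusters, and they explain fractions $0$ and $25/26$ of the variance.

By Theorem 2 below, a partition drawn from the posterior explains a fraction tending to $1/2$ in the first case and to $1$ in the second. For $n=10^6$, the asymptotic formula of Theorem 3 gives mean cluster sizes of $11.38$ and $12.32$. These correspond to about 88,000 clusters for the noise and about 81,000 for the two separated groups.

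### 1.3 Summary

Section 2 describes the models. Section 3 gives the bounds that we need on the prior and on the marginal density of the data. The three theorems are stated in Section 4 and discussed in Section 5, and the longer proofs are collected in the appendix.

## 2 Partitions, Intrinsic Priors and Posterior Probabilities

Let $\mathbf r$ be a partition into $p$ clusters of sizes $n_1,\dots,n_p$, and let $\ell=n/p$ be its mean cluster size. The partitions with the same multiset of sizes form a *configuration class*. Write $\bar y$ and $s^2=n^{-1}\sum(y_i-\bar y)^2$ for the sample mean and variance. Let $\mathcal R$ be the within-cluster sum of squares divided by $ns^2$, so that $1-\mathcal R$ is the *explained variance*.

In hierarchical form, the model for $\mathbf r$ with its intrinsic prior is

$$y_i\mid\theta,\sigma\sim N(\theta_{r_i},\sigma^2),\qquad \theta_j\mid\mu,\tau\sim N(\mu,\ell\tau^2/n_j),\qquad \tau^2=\frac{\kappa p\,\sigma^2}{(p+1)\sin^2\alpha},\tag{1}$$

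with independence at each level. The angle $\alpha$ is uniform on $(0,\pi/2)$, and $(\mu,\sigma)$ has the reference prior $d\mu\,d\sigma/\sigma$. The intrinsic prior is the case $\kappa=1$. We allow any fixed $\kappa>0$ in order to show where the constant $1/2$ comes from.

Put $\omega=(\mu,\sigma,\tau)$ and denote its prior by $\Pi_p$. Given $\mathbf r$ and $\omega$, the data have density

$$q_{\mathbf r,\omega}(\mathbf y)=N_n(\mathbf y\mid\mu\mathbf 1,\ \sigma^2\mathbf I+\ell\tau^2\mathbf H_{\mathbf r}),$$

where $\mathbf H_{\mathbf r}$ is the projection on vectors that are constant within clusters. Integrating over $\omega$ gives the Bayes factor against the one cluster model,

$$B_{\mathbf r}(\mathbf y)=\frac2\pi\int_0^{\pi/2}\frac{(1+\xi)^{(n-p)/2}}{(1+\xi\mathcal R)^{(n-1)/2}}\,d\alpha,\qquad \xi=\frac{\kappa n}{(p+1)\sin^2\alpha}.$$

For $\kappa=1$ this is formula (13) of Casella et al. (2014) for the intercept-only model. We use it as it stands, with no adjustment for small clusters.

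Every partition has prior probability $1/\mathcal B_n$, where $\mathcal B_n$ is the Bell number. Its posterior probability is therefore proportional to $B_{\mathbf r}(\mathbf y)$, and the marginal density of the data is

$$m(\mathbf y)=\frac1{\mathcal B_n}\sum_{\mathbf r}\int q_{\mathbf r,\omega}(\mathbf y)\,\Pi_p(d\omega).$$

**Standing assumption.** *$F$ has a finite fourth moment and a density $f$ whose entropy $h(f)=-\int f\log f$ is finite.*

The posterior of $\mathbf r$ is unchanged by affine transformations of the data, so we take $F$ to have mean $0$ and variance $1$. Its *negentropy* is

$$D=\tfrac12\log(2\pi e)-h(f),$$

the Kullback-Leibler divergence of $F$ from $N(0,1)$. We say that $F$ has a *normal component* if $F=G*N(0,\sigma_0^2)$ for some distribution $G$ and some $\sigma_0>0$. In that case $f$ is continuous and bounded, and Jensen's inequality gives $|\log f(y)|\le C(1+y^2)$. In particular $V=\operatorname{Var}\log f(y_1)$ is finite.

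We write $f^n(\mathbf y)=\prod f(y_i)$. "With high probability" means with probability tending to one. The notation $X\rightsquigarrow x$ means that $\Pr(|X-x|>\varepsilon\mid\mathbf y)\to0$ in probability for every $\varepsilon>0$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is always taken large enough.

## 3 The Uniform Prior and the Marginal of the Data

Define $L$ and $\nu$ by

$$Le^L=n,\qquad \nu=n/L=e^L,$$

so that $L\sim\log n$. For $x>0$ and $u=x/\nu$ put

$$J(x)=n(u-1-\log u)+\nu(u\log u-u+1)\ge0 .$$

**Lemma 1.** *Uniformly in $1\le K\le n$,*

$$\frac{K^n}{K!\,\mathcal B_n}=e^{-J(K)+O(\log n)}.\tag{2}$$

*If $M$ is Poisson with mean $n/K$, then for every function $a\ge0$,*

$$\frac1{\mathcal B_n}\sum_{\mathbf r:\,p=K}\ \prod_{j=1}^Ka(n_j)\le n^Ce^{-J(K)}\{Ea(M)\}^K.\tag{3}$$

*Proof.* By Stirling's formula, $\log(K^n/K!)=\chi(K)+O(\log n)$, where $\chi(x)=n\log x-x\log x+x=\chi(\nu)-J(x)$. Counting labelled allocations gives $\mathcal B_n\le\sum_{K\le n}K^n/K!$. Dobinski's formula $\mathcal B_n=e^{-1}\sum_{K\ge0}K^n/K!$ bounds $\mathcal B_n$ below by the term $K=\lfloor\nu\rfloor$, for which $J(K)=o(1)$. This proves (2). With $\ell=n/K$, the sum in (3) equals

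$$\frac{n!}{K!}\sum_{\substack{n_1+\dots+n_K=n\\ n_j\ge1}}\prod_j\frac{a(n_j)}{n_j!}\le\frac{n!}{K!\,\ell^{n}}\Big(\sum_k\frac{a(k)\ell^k}{k!}\Big)^K=\frac{n!\,e^n}{n^n}\,\frac{K^n}{K!}\{Ea(M)\}^K,$$

and (3) follows from (2). □

The next lemma says that the marginal density is not much smaller than the true density. This is what allows prior improbability to be converted into posterior improbability.

**Lemma 2.** *Let $\varepsilon>0$.*

*(a) With high probability, $m(\mathbf y)\ge e^{-\varepsilon n}f^n(\mathbf y)$.*

*(b) Suppose that $F$ has a normal component, and let $K=K_n$ be integers with $K/\nu\to1$. With high probability,*

$$\log\frac{m(\mathbf y)}{f^n(\mathbf y)}\ge-J(K)-KD+\frac\nu L\Big(\frac V2-\frac14-\varepsilon\Big).$$

*Proof.* See Appendix A.2. □

## 4 The Effect of the Population on the Posterior Partition

To first order, the number of clusters does not depend on the population.

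**Theorem 1.** *For every $F$ satisfying the standing assumption, $p\,(\log n)/n\rightsquigarrow1$.*

*Proof.* See Appendix A.3. □

### 4.1 The Explained Variance

**Theorem 2.**

*(a) If $F$ is not normal, then $1-\mathcal R\rightsquigarrow1$.*

*(b) If $F$ is normal, then $1-\mathcal R\rightsquigarrow\kappa/(1+\kappa)$. In particular, for the intrinsic prior,*

$$1-\mathcal R\rightsquigarrow\tfrac12 .$$

*Proof.* See Appendices A.4 and A.5. □

Informally, three effects of different sizes are at work. If $F$ has no normal component, a residual variance bounded away from zero is incompatible with the data, at a cost of order $n$ in log marginal density. If $F$ has a normal component but is not normal, a range of residual variances is compatible with the data. The cluster means are then closest to their normal prior when $\sigma=0$, and any other choice costs an amount of order $n/\log n$.

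For a normal population neither effect distinguishes among the values $0<\mathcal R<1/(1+\kappa)$, all of which the prior supports. The tie is broken by the random fluctuations of the cluster sizes. Since the prior variance of $\theta_j$ is proportional to $1/n_j$, these fluctuations make the predictive distribution slightly non-normal. The posterior hides this defect under as much residual noise as (1) allows.

The resulting clusters look convincing. By Theorems 1 and 2(b), the analysis of variance statistic $\{(1-\mathcal R)/(p-1)\}/\{\mathcal R/(n-p)\}$ of a posterior partition of pure noise grows like $\kappa\log n$.

### 4.2 The Mean Cluster Size

The population enters the number of clusters at second order, through a single functional.

**Theorem 3.** *Suppose that $F$ has a normal component and that $f(y)\le Ce^{-cy^2}$, as is the case for every finite mixture of normal distributions. Then*

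$$\frac np-L\rightsquigarrow D .$$

*Proof.* See Appendix A.6. □

Equivalently, $p=n/L-(D+o(1))\,n/L^2$ under the posterior. Since $D>0$ unless $F$ is normal, the one cluster population receives asymptotically more clusters than any other finite normal mixture.

## 5 Discussion

Without a bound on the number of clusters, the posterior under the uniform prior has a definite limiting behavior, and it has little to do with the groups in the population. We add four comments.

1. Casella et al. (2014) observed in examples that the uniform prior returns many small clusters. Theorem 1 quantifies this for the posterior distribution and supports their advice against that prior.

2. What the procedure detects is non-normality. The limit of the explained variance records whether $D=0$, and under the conditions of Theorem 3 the excess mean cluster size estimates $D$ consistently.

3. For fixed $p$, and $\mathcal R$ bounded away from zero, changing $\kappa$ alters the Bayes factor by a bounded factor. Nevertheless it moves the explained variance of pure noise to any point of $(0,1)$. Approximations to pairwise Bayes factors that ignore bounded factors cannot predict this limit.

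4. The theorems describe partitions drawn from the posterior, not the modal partition. The expansions are in powers of $1/\log n$, so they need not be accurate for small samples. Models with regressors, and the Jensen-Liu prior also studied by Casella et al., are not treated here.

## Appendix A Technical Details

Let $Q$ be the joint $\sigma$-finite measure of $(\mathbf r,\omega,\theta,\mathbf y)$ under (1) and the uniform prior. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Under $F$, the sample lies with high probability in

$$A_n=\{\mathbf y:\ |\bar y|\le n^{-1/3},\ |s^2-1|\le n^{-1/3}\},$$

and on this set $\|\mathbf y\|^2\le2n$. For fixed $\alpha$ we have $d\sigma/\sigma=d\tau/\tau$. Hence $\Pi_p(U)\le C$, uniformly in $p$, whenever $\mu$ and $\log\tau$ are bounded on $U$.

### A.1 Preliminary Lemmas

Call an event *invariant* if it depends only on $\mathbf r$, $\alpha$, $(\theta-\mu\mathbf 1)/\sigma$ and $(\mathbf y-\mu\mathbf 1)/\sigma$. These variables have a proper distribution $Q_0$, which does not depend on $(\mu,\sigma)$. Part (a) of the next lemma is the standard device of posterior consistency proofs, going back to Schwartz (1965).

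**Lemma 3.** *Suppose that $m(\mathbf y)\ge e^{-b_n}f^n(\mathbf y)$ and $\mathbf y\in A_n'$ with high probability.*

*(a) If $Q(E_n\cap\{\mathbf y\in A_n'\})=o(e^{-b_n})$, then $\Pr(E_n\mid\mathbf y)\to0$ in probability.*

*(b) If $E_n$ is invariant, then $Q(E_n\cap\{\mathbf y\in A_n\})\le Q_0(E_n)$.*

*Proof.* The integral of $\Pr(E_n\mid\mathbf y)f^n(\mathbf y)$ over $A_n'\cap\{m\ge e^{-b_n}f^n\}$ is at most $e^{b_n}Q(E_n\cap\{\mathbf y\in A_n'\})$, which gives (a). For (b), fix the invariant variables. The set of $(\mu,\sigma)$ for which $\mathbf y\in A_n$ has measure $O(n^{-2/3})$ under $d\mu\,d\sigma/\sigma$, uniformly in those variables. □

We shall apply this to the invariant variables $X_1,X_2,X_3$ defined by

$$s^2\mathcal R=\sigma^2\frac{X_1}n,\qquad s^2(1-\mathcal R)=\Big(\tau^2+\frac{\sigma^2}\ell\Big)\frac{X_2}p,\qquad(\bar y-\mu)^2=\Big(\tau^2+\frac{\sigma^2}\ell\Big)\frac{X_3}p.\tag{4}$$

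Given $\mathbf r$, they are chi-squared with $n-p$, $p-1$ and $1$ degrees of freedom under $Q_0$.

**Lemma 4.** *If $\|\mathbf y\|^2\le2n$, $|\mu|\le1$, $1/n\le\sigma^2\le1$ and $\kappa\sigma^2+1/n\le\tau^2\le2$, then for every $\mathbf r$,*

$$\int q_{\mathbf r,\omega'}(\mathbf y)\,\Pi_p(d\omega')\ge n^{-C}q_{\mathbf r,\omega}(\mathbf y).$$

*Proof.* Use the coordinates $(\mu,\sigma^2,\tau^2)$. The cube of side $n^{-5}$ centered at $\omega$ lies in the support of $\Pi_p$. On it, the density of $\Pi_p$ is $\tan\alpha/(2\pi\sigma^2\tau^2)\ge cn^{-1/2}$, and the partial derivatives of $\log q_{\mathbf r,\omega}(\mathbf y)$ are $O(n^4)$. □

**Lemma 5.** *Fix $K$, let $\ell=n/K$, and let $M$ be Poisson with mean $\ell$. For $\omega\in U$, let $\psi_\omega$ be a function and $\zeta_\omega$ a real number. Put $a_\omega(0)=0$ and*

$$a_\omega(k)=E\exp\Big\{\frac1\ell\sum_{i=1}^k\psi_\omega(Y_i)\Big\},\qquad (Y_1,\dots,Y_k)\sim N_k\Big(\mu\mathbf 1,\ \sigma^2\mathbf I+\frac{\ell\tau^2}k\mathbf 1\mathbf 1'\Big).$$

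*If $n^{-1}\sum\psi_\omega(y_i)\ge\beta$ for all $\mathbf y\in A'$ and $\omega\in U$, then*

$$Q(p=K,\ \omega\in U,\ \mathbf y\in A')\le n^C\,\Pi_K(U)\,e^{-J(K)-K\beta}\sup_{\omega\in U}\big\{E\,a_\omega(M)e^{-\zeta_\omega(M/\ell-1)}\big\}^K .$$

*Proof.* Given $\mathbf r$ and $\omega$ the clusters are independent, so Markov's inequality bounds the probability of $A'$ by $e^{-K\beta}\prod_ja_\omega(n_j)$. Since $\sum_j(n_j/\ell-1)=0$, inserting the factors $e^{-\zeta_\omega(n_j/\ell-1)}$ leaves the product unchanged. Apply (3) and integrate over $U$. □

### A.2 Proof of Lemma 2

We change measure in the urn scheme of Stam (1983). The choice of measure in part (a) is analogous to the one that shows the Shannon lower bound to be tight at small distortion (Linder and Zamir 1994).

**The change of measure.** Let $K/\nu\to1$ and put $\lambda=n/K$. We shall choose $\sigma\in[1/L,1]$ with $\kappa\sigma^2\le1/4$, a density $g$, and a function $b$ with $\int bg=0$. The fourth moment of $g$ and the supremum of $|b|$ will be bounded in $n$. Put $w=(1-b/L)^{-1}$, so that $\tilde g=g/w$ is a density and $1/2\le w\le2$.

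Draw $\theta_1,\dots,\theta_K$ independently from $\tilde g$, and independently of $\mathbf y\sim f^n$. Set

$$w_j=w(\theta_j),\qquad\hat f(y)=\frac1K\sum_jw_j\phi_\sigma(y-\theta_j).$$

Given $\mathbf y$ and $\theta$, draw independent labels with $\Pr(z_i=j)=w_j\phi_\sigma(y_i-\theta_j)/\{K\hat f(y_i)\}$. Let $n_j$ count the labels equal to $j$, and let $p$ be the number of labels used.

Compare the joint density of $(z,\theta,\mathbf y)$ with the function

$$\Gamma(z,\theta,\mathbf y)=\frac{1\{p\ge K/2\}}{K!\,\mathcal B_n}\prod_i\phi_\sigma(y_i-\theta_{z_i})\prod_jN\Big(\theta_j\,\Big|\,0,\frac\lambda{n_j\vee1}\Big).$$

Integrating the two products over $\theta$ gives $q_{\mathbf r,\omega}(\mathbf y)$, where $\mathbf r$ is the partition induced by $z$, $\mu=0$ and $\tau^2=p/K$. At most $K!$ vectors $z$ induce a given partition. So Lemma 4 gives $\sum_z\int\Gamma\,d\theta\le n^Cm(\mathbf y)$ on $A_n$.

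Given $\mathbf y\in A_n$, the ratio of $\Gamma$ to the joint density therefore has mean at most $n^Cm(\mathbf y)/f^n(\mathbf y)$. Suppose that $p\ge K/2$ with high probability, as we check below. Then Markov's inequality and (2) give, with high probability,

$$\log\frac{m(\mathbf y)}{f^n(\mathbf y)}\ge-J(K)-C\log n+S_1-S_2+S_3-S_4,\tag{5}$$

where

$$S_1=\sum_i\log\frac{\hat f(y_i)}{f(y_i)},\qquad S_2=\sum_i\log w_{z_i},\qquad S_4=\sum_j\log\tilde g(\theta_j),$$

$$S_3=-\frac K2\log2\pi+\frac12\sum_j\log\frac{n_j\vee1}\lambda-\frac1{2\lambda}\sum_j(n_j\vee1)\theta_j^2 .$$

We record three facts. First, put $f_\sigma=g*\phi_\sigma$ and $X=\hat f(y_1)/f_\sigma(y_1)$. Then

$$E(X\mid y_1)=1,\qquad\operatorname{Var}(X\mid y_1)\le\frac1{K\sigma f_\sigma(y_1)},\qquad E(\log X)^2\le\frac C{\sigma^4}.\tag{6}$$

For the last bound, note that $\sigma\hat f$ and $\sigma f_\sigma$ are bounded above. Bounding them below by Jensen's inequality gives $|\log X|\le C\sigma^{-2}(1+y_1^2+K^{-1}\sum\theta_j^2)$.

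Second, given $\theta$ alone the labels are independent with a common distribution $(\rho_j)$, and

$$\sum_j|\rho_j-w_j/K|\le\int\hat f\,|f/\hat f-1|=\|f-\hat f\|_1 .\tag{7}$$

Third, $E\theta_{z_1}^4\le C$. Indeed, $\phi_\sigma(y_1-\theta_j)$ decreases with $|y_1-\theta_j|$, so the conditional mean of $(y_1-\theta_{z_1})^4$ is at most $\sum w_j(y_1-\theta_j)^4/\sum w_j$.

**Part (a).** Take $g=f$, $b=0$, $K=\lfloor\nu\rfloor$ and a small fixed $\sigma$. By (6), $X\to1$ in probability and $E|\log X|\to0$. Hence $S_1=-n\,\mathrm{KL}(f,f_\sigma)+o_P(n)$, where $\mathrm{KL}(f,f_\sigma)=\int f\log(f/f_\sigma)$. Also $S_2=0$ and $S_4=O_P(K)$. Since $\sum_jn_j\theta_j^2=\sum_i\theta_{z_i}^2=O_P(n)$, we have $S_3\ge-O_P(K\log L)=-o_P(n)$.

Dominated convergence gives $E\|\hat f-f_\sigma\|_1=2E\int(f_\sigma-\hat f)_+\to0$. For small $\sigma$, the right side of (7) is thus below $1/8$ with high probability. Then at least $3K/4$ of the $\rho_j$ are at least $1/(2K)$, and each of these labels is unused with probability at most $e^{-\lambda/2}$. So $p\ge K/2$ with high probability.

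By (5), it remains to show that $\mathrm{KL}(f,f_\sigma)\to0$ as $\sigma\to0$. Let $\bar f$ be the histogram density of $f$ with bins of width $\sigma$. It converges to $f$ in $L^1$, and its second moment converges. Lower semicontinuity of the divergence from $N(0,1)$ gives $\limsup h(\bar f)\le h(f)$, so $\mathrm{KL}(f,\bar f)=h(\bar f)-h(f)\to0$. Consequently

$$\int f\,|\log(f/\bar f)|\le\mathrm{KL}(f,\bar f)+2\|f-\bar f\|_1\to0 .$$

Since $f_\sigma\ge\phi_1(1)\bar f$, the positive part of $\log(f/f_\sigma)$ is uniformly integrable under $F$ along any sequence $\sigma\to0$. It tends to zero in probability because $f_\sigma\to f$ in $L^1$. This proves (a).

**Part (b).** Take $\sigma=1/L$, and let $g$ be the density of $G*N(0,\sigma_0^2-\sigma^2)$, so that $f_\sigma=f$. These densities are uniformly bounded, converge pointwise to $f$, and satisfy $\int g|\log g|^3\le C\int g^{1/2}\le C$. The quantity $h(G*N(0,v))-\frac12\log(2\pi ev)$ is the mutual information of a Gaussian channel with noise variance $v$, so it is nonincreasing in $v$. Hence

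$$h(f)-O(L^{-2})\le h(g)\le h(f).$$

Let $b$ be $\max(\log g,-k_0)$, centered to have mean zero under $g$. The third moment bound gives $\operatorname{Var}_g(\log g-b)\le C/k_0$, and Fatou's lemma gives $\liminf\operatorname{Var}_g(\log g)\ge V$. For a large fixed $k_0$, therefore,

$$\operatorname{Cov}_g(b,\log g)-\tfrac12\operatorname{Var}_gb=\tfrac12\{\operatorname{Var}_g\log g-\operatorname{Var}_g(\log g-b)\}\ge\tfrac12(V-\varepsilon).\tag{8}$$

Splitting at $|y_1|=K^{1/4}$ shows that $\Pr\{f(y_1)<K^{-1/2}\}\le3K^{-1/4}$. By (6), $\Pr(|X-1|>K^{-1/8})\le CLK^{-1/4}$, and the Cauchy-Schwarz inequality yields $E|\log X|=O(n^{-1/9})$. Thus

$$S_1=O_P(n^{8/9}),\qquad E\|f-\hat f\|_1=2E(1-X)_+=O(n^{-1/9}).$$

Let $z'$ be a vector of labels that are independent given $\theta$, with probabilities proportional to $w_j$. We have $|K^{-1}\sum w_j-1|\le\|f-\hat f\|_1$. So by (7) we can couple $z$ and $z'$ to differ in $O_P(n^{8/9})$ places. The expected number of labels unused by $z'$ is at most $Ke^{-L/2}$. Hence $K-p=O_P(n^{8/9})$, and (5) applies.

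Replace $z$ by $z'$ in $S_2$ and $S_3$, and drop the unused labels from the last sum in $S_3$. By the fourth moment bounds and the Cauchy-Schwarz inequality, the total change is $O_P(n^{17/18})=o_P(\nu/L)$. Since $w\tilde g=g$, Chebyshev's inequality now gives

$$S_2=n\int g\log w+o_P(\nu/L)=\frac\nu{2L}\operatorname{Var}_gb+o_P(\nu/L),$$

$$\frac1{2\lambda}\sum_i\theta_{z_i'}^2=\frac K2\int\theta^2g(\theta)\,d\theta+o_P(\nu/L)\le\frac K2+o_P(\nu/L),$$

$$-S_4=Kh(\tilde g)+O_P(\sqrt K)=Kh(f)+\frac\nu L\operatorname{Cov}_g(b,\log g)+o_P(\nu/L).$$

Finally, given $\theta$, the count $n_j'$ of label $j$ in $z'$ is binomial with mean $\lambda_j=\lambda\{1+O(1/L)\}$. A Taylor expansion on $|n_j'/\lambda_j-1|\le1/2$, with the exponential tail bound elsewhere, gives

$$E\Big(\log\frac{n_j'\vee1}{\lambda_j}\,\Big|\,\theta\Big)=-\frac1{2\lambda}+o(1/L)$$

uniformly. The $\lambda_j$ average to $\lambda$, so $\sum\log(\lambda_j/\lambda)=O(K/L^2)$. Changing one label changes $\sum\log(n_j'\vee1)$ by a bounded amount, so this sum has conditional variance $O(n)$. Therefore

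$$S_3\ge-\frac K2\log(2\pi e)-\frac\nu{4L}-o_P(\nu/L).$$

Substituting in (5) and using (8) proves (b). □

### A.3 Proof of Theorem 1

By (3) with $a=1$, the invariant event $|p/\nu-1|>\delta$ has probability at most $e^{-cn}$ for each $\delta>0$. Lemmas 2(a) and 3 give $p/\nu\rightsquigarrow1$, and $\nu\sim n/\log n$. □

The event $\{p\le2\nu,\ |X_1/n-1|>\delta\}$ also has probability at most $e^{-cn}$. The same argument and (4) therefore give

$$X_1/n\rightsquigarrow1,\qquad\sigma^2-\mathcal R\rightsquigarrow0.\tag{9}$$

### A.4 Proof of Theorem 2(a)

By (9) it is enough to show that $\sigma\rightsquigarrow0$.

**No normal component.** Fix $\varepsilon>0$, and let $\mathcal G$ be the set of all distributions $G*N(0,\varepsilon)$. It is weakly closed, because tightness of the convolutions implies tightness of the $G$. As $F\notin\mathcal G$, the Kolmogorov distance from $F$ to $\mathcal G$ is a positive number $3\eta$.

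Let $F_n$ be the empirical distribution, and let $\bar F=n^{-1}\sum_iN(\theta_{r_i},\sigma^2)$. The event that their Kolmogorov distance exceeds $\eta$ is invariant. By Hoeffding's inequality at finitely many quantiles of $\bar F$, it has probability at most $e^{-cn}$ under $Q_0$. By Lemmas 2(a) and 3 its posterior probability tends to zero.

With high probability $F_n$ is also within $\eta$ of $F$. Thus $\bar F\notin\mathcal G$, and hence $\sigma^2<\varepsilon$, with posterior probability tending to one.

**A normal component.** Here we prove the stronger statement

$$\omega\rightsquigarrow\omega_0=(0,0,1).\tag{10}$$

Lemma 2(b) with $K=\lfloor\nu\rfloor$ shows that, for every $\varepsilon>0$,

$$m(\mathbf y)\ge e^{-(D+\varepsilon)\nu}f^n(\mathbf y)\quad\text{with high probability.}\tag{11}$$

Given $p\ge\nu/2$, the probability that $X_2/p\notin[1/C_0,C_0]$ or $X_3/p>C_0$ is at most $e^{-(D+1)\nu}$ if $C_0$ is large. By Lemma 3 this event may be discarded. Then (4), (9) and $\tau^2\ge\kappa\sigma^2/2$ show that the posterior concentrates on a compact set

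$$\mathcal K=\{|\mu|\le C,\ 0\le\sigma\le2,\ c\le\tau\le C\}.$$

For bounded continuous $\psi$, the function

$$I_\psi(\omega)=\int\psi f-\log\int e^{(\psi*\phi_\sigma)(\theta)}N(\theta\mid\mu,\tau^2)\,d\theta$$

is continuous on $\mathcal K$, with the convention $\psi*\phi_0=\psi$. We claim that for each $\omega\ne\omega_0$ there is such a $\psi$ with $I_\psi(\omega)>D$. Consider first the possibly unbounded function

$$\psi_\omega(y)=\log f(y)-\log N(y\mid\mu,\sigma^2+\tau^2).\tag{12}$$

We have $\int\psi_\omega f\ge D$, with equality only if $\mu=0$ and $\sigma^2+\tau^2=1$. By Jensen's inequality,

$$\int e^{(\psi_\omega*\phi_\sigma)(\theta)}N(\theta\mid\mu,\tau^2)\,d\theta\le\int e^{\psi_\omega(y)}N(y\mid\mu,\sigma^2+\tau^2)\,dy=1 .$$

Because $F$ is not normal, $\psi_\omega$ is not constant, and this inequality is strict when $\sigma>0$. Thus $I_{\psi_\omega}(\omega)>D$ for $\omega\ne\omega_0$.

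Now truncate $\psi_\omega$ at $\pm k$ and let $k\to\infty$. Both integrals in $I_\psi$ converge, the exponential in the second being dominated by $(1+e^{\psi_\omega})*\phi_\sigma$. This proves the claim.

Remove an open neighborhood of $\omega_0$ from $\mathcal K$. By compactness, the rest is covered by finitely many sets $U$, on each of which $I_\psi\ge D+3\eta$ for a single bounded continuous $\psi$ and some $\eta>0$. Apply Lemma 5 to $U$ with this $\psi$, with $\zeta_\omega=0$, and with $\beta=\int\psi f-\eta$. The set $A_n'=\{n^{-1}\sum\psi(y_i)\ge\beta\}$ has high probability. With $x=k/\ell$,

$$a_\omega(k)=\int\exp\{x(\psi*\phi_\sigma)(\theta)+O(x/\ell)\}\,N(\theta\mid\mu,\tau^2/x)\,d\theta,\qquad a_\omega(k)\le e^{x\|\psi\|_\infty}.$$

As $\ell\to\infty$, $M/\ell\to1$ in probability and has bounded exponential moments. So $\log Ea_\omega(M)\to\int\psi f-I_\psi(\omega)$ uniformly on $U$. For $|K/\nu-1|\le\delta$ we obtain

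$$Q(p=K,\ \omega\in U,\ \mathbf y\in A_n')\le e^{-K(D+2\eta-o(1))}.$$

For small $\delta$, the sum over these $K$ is at most $e^{-(D+\eta)\nu}$. Theorem 1, Lemma 3 and (11) now give (10). □

### A.5 Proof of Theorem 2(b)

Here $f^n$ is the standard normal density, and (11) holds with $D=0$. By Lemma 3, every invariant event of probability at most $e^{-c\nu}$ may be discarded. The plan is to show that adding noise to a model raises its expected log marginal density by much more than that quantity fluctuates.

**Step 1: Reduction.** Call a configuration class *dispersed* if

- $|p/\nu-1|\le1/2$,
- at least three quarters of the observations are in clusters with sizes in $[\ell/2,2\ell]$, and
- no single size in this interval accounts for more than a quarter of the observations.

Suppose that $p=K$ satisfies the first condition and that the class is not dispersed. Then $\sum_j(n_j/\ell)1\{n_j\in S\}>K/4$, where $S$ is either the complement of the interval or one integer in it. Take $a(k)=\exp\{(k/\ell)1\{k\in S\}\}$ in (3). We have $Ea(M)\to1$ uniformly, because $\Pr(M\in S)\to0$ and $Ee^{2M/\ell}$ is bounded. Summing over $K$ and $S$ shows that these classes have prior probability at most $e^{-c\nu}$. With Theorem 1, the posterior therefore concentrates on dispersed classes.

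Chi-squared tail bounds give $X_2/p\rightsquigarrow1$ and $X_3/p\rightsquigarrow0$ in the same way. By (4) and (9),

$$\mu\rightsquigarrow0,\qquad\sigma^2-\mathcal R\rightsquigarrow0,\qquad\sigma^2+\tau^2\rightsquigarrow1 .$$

Put $\rho=1/(1+\kappa)$ and fix $0<\varepsilon<\rho$. The constraint $\tau^2\ge\kappa p\sigma^2/(p+1)$ in (1) implies that $\Pr(\sigma^2>\rho+\varepsilon\mid\mathbf y)\to0$. It remains to exclude dispersed classes with $\omega$ in

$$U=\{|\mu|\le1,\ 0<\sigma^2\le\rho-\varepsilon,\ |\sigma^2+\tau^2-1|\le\varepsilon/2\}.$$

**Step 2: Adding noise.** For a dispersed class $\mathcal C$, let

$$Z_{\mathcal C,\omega}(\mathbf y)=\frac1{\mathcal B_n}\sum_{\mathbf r\in\mathcal C}\frac{q_{\mathbf r,\omega}(\mathbf y)}{f^n(\mathbf y)},\qquad\Phi(\mathcal C,\omega)=E\log Z_{\mathcal C,\omega}(\mathbf y).$$

Define $\omega_t$ by

$$\mu_t=e^{-t}\mu,\qquad\sigma_t^2=1-e^{-2t}(1-\sigma^2),\qquad\tau_t=e^{-t}\tau .$$

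On $U$ we have $\tau^2\ge\kappa\rho+\varepsilon/2$. So we can fix $t_0>0$ such that, for $\omega\in U$ and $t_0\le t\le2t_0$, the point $\omega_t$ lies in

$$U'=\{|\mu|\le1,\ 1-e^{-2t_0}\le\sigma^2\le\rho,\ \kappa\rho+\varepsilon/4\le\tau^2\le2\}.$$

Lemma 4 applies at every point of $U'$.

Let $\mathbf y_t=e^{-t}\mathbf y+(1-e^{-2t})^{1/2}\mathbf e$, with $\mathbf e$ an independent standard normal vector. This operation preserves $f^n$ and carries $q_{\mathbf r,\omega}$ to $q_{\mathbf r,\omega_t}$. Hence

$$E\{Z_{\mathcal C,\omega}(\mathbf y)\mid\mathbf y_t\}=Z_{\mathcal C,\omega_t}(\mathbf y_t).\tag{13}$$

Thus $Z=Z_{\mathcal C,\omega_t}$ solves the Ornstein-Uhlenbeck equation $\partial_tZ=\Delta Z-\mathbf y\cdot\nabla Z$. Gaussian integration by parts gives

$$\frac d{dt}\Phi(\mathcal C,\omega_t)=E\|\nabla\log Z_{\mathcal C,\omega_t}(\mathbf y)\|^2.\tag{14}$$

The calculation is justified because $Z$ is a finite sum of exponentials of quadratics, so $\log Z$ and its derivatives grow at most polynomially. Identity (14) is a form of de Bruijn's identity for relative entropy; see Verdú (2010).

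**Step 3: The gain.** We show that, uniformly over dispersed $\mathcal C$ and $\omega\in U'$,

$$\mathcal I:=E\|\nabla\log Z_{\mathcal C,\omega}(\mathbf y)\|^2\ge c\,n/L^6.\tag{15}$$

Let $q$ be a normal distribution with covariance at most $u\mathbf I$, and let $P$ have a smooth positive density. The transportation inequality of Talagrand (1996) and the logarithmic Sobolev inequality of Gross (1975) state, respectively, that

$$W_2^2(P,q)\le2u\,\mathrm{KL}(P,q)\le u^2E_P\Big\|\nabla\log\frac{dP}{dq}\Big\|^2,\tag{16}$$

where $W_2$ is the quadratic Wasserstein distance.

Draw $\mathbf y$ from $f^n$, and then draw $\mathbf r\in\mathcal C$ with probability proportional to $q_{\mathbf r,\omega}(\mathbf y)$. Given $\mathbf r$, the density of $\mathbf y$ is proportional to $q_{\mathbf r,\omega}/Z_{\mathcal C,\omega}$. Apply (16) for each $\mathbf r$, with $u=\sigma^2+\ell\tau^2\le CL$. This produces a vector $\mathbf y^*$, with conditional density $q_{\mathbf r,\omega}$ given $\mathbf r$, such that $E\|\mathbf y-\mathbf y^*\|^2\le u^2\mathcal I$.

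Choose an index $i$ uniformly and independently. Then $y_i$ is standard normal, and

$$\delta:=E|y_i-y_i^*|\le u\sqrt{\mathcal I/n}.$$

Let $k$ be the size of the cluster containing $i$. Given $k$, the variable $y_i^*$ is $N(\mu,v)$ with $v=\sigma^2+\ell\tau^2/k$. Comparing the moduli of the characteristic functions of $y_i$ and $y_i^*$ at $1$ and $\sqrt2$ gives

$$|Ee^{-v/2}-e^{-1/2}|\le\delta,\qquad|Ee^{-v}-e^{-1}|\le\sqrt2\,\delta .$$

It follows that $\operatorname{Var}(e^{-v/2})\le4\delta$.

The distribution of $k$ is determined by $\mathcal C$. Since $\mathcal C$ is dispersed, two independent copies of $k$ are distinct points of $[\ell/2,2\ell]$ with probability at least $3/8$. The corresponding values of $v$ are then bounded and differ by at least $\tau^2/(4\ell)$. So $\operatorname{Var}(e^{-v/2})\ge c/L^2$. Hence $\delta\ge c/L^2$, which proves (15).

Integrating (14), we conclude that for every dispersed $\mathcal C$ and every $\omega\in U$,

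$$\Phi(\mathcal C,\omega_{2t_0})\ge\Phi(\mathcal C,\omega_{t_0})+c\,n/L^6.\tag{17}$$

**Step 4: The fluctuations.** For $\omega\in U'$ we have $\|\nabla\log Z_{\mathcal C,\omega}(\mathbf y)\|\le C(\|\mathbf y\|+\sqrt n)$. Composing $\log Z_{\mathcal C,\omega}$ with the projection on the ball $\|\mathbf y\|^2\le2n$ makes it $C\sqrt n$-Lipschitz and changes its mean by $o(1)$. Gaussian concentration gives

$$\Pr\big(|\log Z_{\mathcal C,\omega}(\mathbf y)-\Phi(\mathcal C,\omega)|>n^{4/5},\ \|\mathbf y\|^2\le2n\big)\le2e^{-cn^{3/5}}.$$

The number of configuration classes is the number of partitions of the integer $n$, which is at most $e^{C\sqrt n}$. The derivatives of $\log Z_{\mathcal C,\omega}$ with respect to $\omega$ are $O(n+\|\mathbf y\|^2)$ on $U'$. A union bound over the classes and over a grid of mesh $1/n$ therefore shows that, with high probability,

$$\sup_{\mathcal C}\sup_{\omega\in U'}|\log Z_{\mathcal C,\omega}(\mathbf y)-\Phi(\mathcal C,\omega)|\le2n^{4/5}.\tag{18}$$

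The same holds for $\mathbf y_{t_0}$, which has the same distribution as $\mathbf y$.

**Step 5: Conclusion.** Let $\Phi^*$ be the supremum of $\Phi(\mathcal C,\omega_{t_0})$ over dispersed $\mathcal C$ and $\omega\in U$. Let $m_U(\mathbf y)$ be the contribution of these classes and parameters to $m(\mathbf y)$. By (13), Markov's inequality given $\mathbf y_{t_0}$, and (18), with high probability

$$\frac{m_U(\mathbf y)}{f^n(\mathbf y)}\le n\sum_{\mathcal C}\int_UZ_{\mathcal C,\omega_{t_0}}(\mathbf y_{t_0})\,\Pi_p(d\omega)\le\exp(\Phi^*+3n^{4/5}).$$

Now choose $(\mathcal C,\omega)$ that comes within $1$ of the supremum. By Lemma 4, (17) and (18), with high probability

$$\frac{m(\mathbf y)}{f^n(\mathbf y)}\ge n^{-C}Z_{\mathcal C,\omega_{2t_0}}(\mathbf y)\ge\exp(\Phi^*+c\,n/L^6-3n^{4/5}).$$

Hence $m_U(\mathbf y)/m(\mathbf y)\to0$ in probability, and $\mathcal R\rightsquigarrow\rho$. □

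### A.6 Proof of Theorem 3

By Theorem 1 there is a sequence $\delta_n\to0$ such that only the values $p=K$ with $|K/\nu-1|\le\delta_n$ need be considered. Fix $\varepsilon>0$. We first find a set $U$ with $\Pr(\omega\in U\mid\mathbf y)\to1$, and sets $A_n'$ of high probability, such that uniformly in these $K$,

$$\log Q(p=K,\ \omega\in U,\ \mathbf y\in A_n')\le-J(K)-KD+\frac\nu L\Big(\frac V2-\frac14+\varepsilon\Big).\tag{19}$$

If $F$ is normal, then $D=0$ and $V=1/2$. In that case (19) follows from (3) and Lemma 3(b), with $U$ the whole parameter space and $A_n'=A_n$.

Otherwise, by (10), we may take for $U$ any small neighborhood of $\omega_0$. Let

$$A_n'=A_n\cap\Big\{\Big|\frac1n\sum_i\log f(y_i)+h(f)\Big|\le n^{-1/3}\Big\},$$

and use the functions $\psi_\omega$ of (12) in Lemma 5. The normal likelihood is maximized at $(\bar y,s^2)$, so on $A_n'$, for every $\omega$,

$$\frac1n\sum_i\psi_\omega(y_i)\ge-h(f)-n^{-1/3}+\tfrac12\log(2\pi es^2)\ge D-Cn^{-1/3}=:\beta .$$

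We bound $a_\omega(k)$ in two ways, writing $x=k/\ell$. The tail condition on $f$ gives, for some $c_1\in(0,1)$ and all $\omega\in U$,

$$\psi_\omega(y)\le C+\frac{(1-c_1)(y-\mu)^2}{2(\sigma^2+\tau^2)}.$$

The covariance matrix of a cluster has one eigenvalue $\sigma^2+\ell\tau^2\le\ell(\sigma^2+\tau^2)$, and its other eigenvalues equal $\sigma^2$. Evaluating the Gaussian integral gives

$$a_\omega(k)\le e^{Cx}c_1^{-1/2}(1-1/\ell)^{-(k-1)/2}\le e^{C(1+x)}.\tag{20}$$

Also, by Hölder's inequality,

$$a_\omega(k)\le e^{\Lambda_\omega(x)},\qquad\Lambda_\omega(x)=\log\int e^{x\psi_\omega(y)}N(y\mid\mu,\sigma^2+\tau^2/x)\,dy .$$

For $1/2\le x\le3/2$ the integrand is at most $Cf(y)^x\exp\{C\sigma^2(y-\mu)^2\}$, and differentiation in $x$ introduces only factors of polynomial growth in $y$. So if $U$ is small, $\Lambda_\omega$ and its first three derivatives are bounded and jointly continuous in $(x,\omega)$ on this range. We have $\Lambda_\omega(1)=0$, and

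$$\Lambda_{\omega_0}(x)=\tfrac12\log x+\tfrac12(x-1)\log2\pi+\log\int f^x,\qquad\Lambda_{\omega_0}''(1)=V-\tfrac12 .$$

Shrink $U$ so that $\Lambda_\omega''(1)\le V-\frac12+\varepsilon$ on it, and take $\zeta_\omega=\Lambda_\omega'(1)$. For $x=M/\ell$ we have $E(x-1)^2=1/\ell$ and $E|x-1|^3=O(\ell^{-3/2})$. By (20), the event $|x-1|>1/2$ contributes $O(e^{-c\ell})$ to the expectation below. Therefore, uniformly on $U$,

$$E\,a_\omega(M)e^{-\zeta_\omega(M/\ell-1)}\le1+\frac{V-\frac12+\varepsilon}{2\ell}+O(\ell^{-3/2}).$$

Since $K/\ell\sim\nu/L$, Lemma 5 gives (19).

To finish, write $K=\nu(1-d/L)$. Uniformly in $|d|\le\delta_nL$,

$$J(K)+KD=\nu D+\frac\nu L\Big\{(1+o(1))\frac{d^2}2-dD\Big\}.$$

At the integer $K_0$ nearest to $\nu(1-D/L)$, the term in braces is $-D^2/2+o(1)$. For any fixed $\eta>0$, it is at least $-D^2/2+\eta^2/4$ whenever $|d-D|\ge\eta$.

Take $\varepsilon=\eta^2/16$. Sum the bounds on $Q$ given by (19) over the at most $n$ values of $K$ with $|d-D|\ge\eta$, and compare with Lemma 2(b) at $K_0$. Their ratio is at most $n\exp\{-(\eta^2/8-o(1))\nu/L\}$, which tends to zero. By Lemma 3, $d\rightsquigarrow D$. Since $n/p-L=d/(1-d/L)$, the theorem follows. □
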